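# Conflict Cascades Stay Local at Small Positive Density in Unmanned Aircraft Traffic with Firm-Edged Potential Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

When small unmanned aircraft systems (sUAS) separate themselves by repulsive potential fields, resolving one conflict can start another. We study these cascades in an open straight link with a common reference velocity. Entries are Poisson or scheduled, and their energies are bounded by independent variables with an exponential moment. Suppose that repulsion starts with a nonzero force (a *firm edge*), that the potentials are infinite at the minimum separation, and that no two walls face each other. We prove that, for every $p$, there is a positive density below which the number of aircraft ever linked to a given flight by a chain of conflicts has a bounded $p$th moment. The density and the bound are independent of fleet size, entrance area and duration.

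The theorem extends to smooth or bounded potentials and to walled corridors, provided that clusters exceeding limits on size, energy or width are diverted. The admissible density then depends on the product of the smoothing width and the size limit, and we bound the probability of diversion per flight.

## 1 Introduction

Traffic management for sUAS (UTM) has to handle more flights than can be reviewed one by one. Zhou, Sun, Hwang and Sun [1] proposed to publish a control protocol for each link of the airspace. Their protocol, which builds on flocking control [2], combines finite-range repulsion with damping toward a reference velocity. They certify safety by keeping the Hamiltonian of the whole link below a fixed threshold, and they derive an entry rule from its decay.

This leaves scalability open. The decay estimate in [1] assumes a gradient inequality whose dependence on the fleet size is not examined. Moreover, a single energy budget does not grow with the cross-section of the link. To carry traffic at a fixed density, one needs to know that disturbances stay local.

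The obstacle is the *domino effect*, in which each avoidance maneuver provokes others. This effect and the resulting airspace capacity have been studied by simulation [3, 4]. Rigorous deviation bounds are known for intersecting flows in which each aircraft maneuvers once, on entry [5, 6]. For reciprocal potential-field control, safety and convergence of velocities are known for a fixed fleet [7].

Related questions arise in statistical mechanics. Interaction clusters of a dilute gas are finite for short times [8, 9], but a giant cluster can form later [10]. The relaxation of damped repulsive spheres has been studied numerically [11]. Low density alone does not exclude jamming, since mechanically stable packings exist at arbitrarily low density [12]. We know of no earlier bound on the clusters of this dynamics that holds for all time at a density independent of the number of particles.

This paper makes three contributions.

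1. We prove an energy decay rate for any safely separated cluster that is not pressed between opposite walls. No gradient inequality is assumed (Theorem 1).
2. We prove that a large cluster must contain a large *witness*, meaning a set of entries that are unusually close together or unusually energetic (Theorem 2). This statement is deterministic.
3. We deduce bounds on cascade size, deviation, energy and settling time at small positive density, uniformly in the fleet size (Theorem 3).

The last two results need no diversions for firm-edged barrier potentials without facing walls. In the other cases they assume the diversion rule of Section 3.2.

The passage from energy decay to path length is the Łojasiewicz–Kurdyka argument [13]. The use of a witness that is then counted follows the spirit of [14, 15], and our selection of dense families is related to greedy lattice animals [16].

Section 2 describes the traffic system. Section 3 gives the model, the results and the proofs. Section 4 presents two designs, and Section 5 concludes.

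## 2 Elements of an Open Traffic Link

We follow the division of roles in [1].

1. **UTM** broadcasts a reference velocity, a damping gain and two potentials. It limits the density of entry requests.
2. **Operators** request entry, either at random or by timetable. Their aircraft arrive with velocity errors.
3. **Each sUAS** reacts only to its own velocity and to nearby aircraft and walls.
4. **The infrastructure** admits or refuses requests. If limits on clusters have been set, it diverts any cluster that exceeds them.

If velocity errors are bounded, wide enough spacing at entry prevents all interaction. We are interested in traffic where conflicts do occur and the protocol must resolve them. Examples are unscheduled entries and scheduled entries with Gaussian errors.

## 3 Problem Formulation and Protocol Analysis

### 3.1 Dynamic Model

Let $d\ge2$, and take the desired separation as the unit of length. The link is $\mathbb R\times I_2\times\dots\times I_d$, where each finite endpoint of an interval $I_k$ defines a wall. Aircraft enter where the first coordinate is zero. The reference velocity is $\hat v e_1$, with $\hat v>0$.

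We work in the frame that moves with this velocity. Aircraft $i$ has position $q_i$ and velocity error $v_i=\dot q_i$. The entrance passes a point $q$ at time
$$\tau(q)=-q^{(1)}/\hat v .$$
The proofs of the theorems use only that $\tau$ is Lipschitz, with constant $\Lambda=1/\hat v$.

A *contact* $\gamma$ is either a pair of aircraft, or an aircraft and a wall. For a pair, its depth is $\delta_\gamma=1-|q_i-q_j|$. For a wall, its depth is the desired clearance minus the actual clearance. The *zone* of a wall is the set where this depth is nonnegative.

There is one potential for pairs and one for walls, and $\psi_\gamma$ denotes the appropriate one. The protocol of [1], with a common gain $K>0$, and its Hamiltonian are
$$\dot v_i=-Kv_i-\sum_\gamma\psi_\gamma'(\delta_\gamma)\nabla_{q_i}\delta_\gamma,\qquad H=\frac12\sum_i|v_i|^2+\sum_\gamma\psi_\gamma(\delta_\gamma).\tag{1}$$

For each potential, let $\bar\delta$ be the largest tolerated depth. For pairs, $\bar\delta=1-d_{\min}$, where $0<d_{\min}<1$ is the minimum separation.

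**Assumption 1.** Each potential $\psi:\mathbb R\to[0,\infty]$ is continuous and nondecreasing, vanishes on $(-\infty,0]$, and is $C^1$ on $(0,\bar\delta)$. There are $f_0,f_1>0$, $\delta_0\in(0,\bar\delta)$ and $\eta\in[0,1]$ such that
$$\psi'\ge f_0\,g\ \text{ on }(0,\bar\delta),\qquad \psi'\le f_1\,g\ \text{ on }(0,\delta_0].$$
Here $g(\delta)=\min\{1,\delta/\eta\}$ for $\delta>0$, and $g(\delta)=0$ for $\delta\le0$.

We call $\eta$ the *edge width*. The edge is *firm* if $\eta=0$, in which case $g(\delta)=1$ for all $\delta>0$. At a firm edge, the force at depth zero may take any measurable values in $[0,f_1]$. Our results hold for every solution with absolutely continuous velocities, so uniqueness is not needed.

Since $\dot\delta_\gamma=0$ almost everywhere on $\{\delta_\gamma=0\}$, every solution satisfies
$$\dot H=-K\sum_i|v_i|^2 .\tag{2}$$

### 3.2 Problem Formulation

There are finitely many requests. Request $i$ asks to enter at the point $x_i$ at time $\tau(x_i)$, and it carries an energy bound $h_i\ge0$.

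**Assumption 2.** The $h_i$ are independent, identically distributed and independent of the points, and $\mathbb E e^{\sigma h_i}\le2$ for some $\sigma>0$. One of the following holds.

- (P) The points form a Poisson process with intensity at most $\rho$ and finite mean number of points.
- (T) The points are deterministic, with mutual distances at least $\rho^{-1/d}$.

Intensity $\rho$ corresponds to $\rho\hat v$ requests per unit time and unit entrance area. In case (P), statements about a given request refer to the process with that request added at a prescribed point.

**Clusters.** Each admitted aircraft starts a new cluster. Two clusters *merge* as soon as they contain aircraft in the link at distance at most $1$. Clusters never split, and aircraft that have left remain members. Thus the cluster of a flight contains every aircraft linked to it by a chain of past conflicts.

Entries, merges and exits are *events*. Simultaneous events are processed one at a time, with pending merges first.

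The energy $H(G)$ of a cluster $G$ is the Hamiltonian of its members still in the link. During the merges triggered by an entry, all new terms are charged to the entering aircraft. Hence energies add at merges, do not increase at exits, and obey (2) between events.

The *web* of a cluster consists of the paths flown so far by its members in the moving frame, together with one segment for each merge. That segment has length at most $1$ and joins the two aircraft that caused the merge. The web is connected and contains the entry points of all members. Lengths are counted with multiplicity.

**Limits.** Choose an energy limit $c^*\in(0,\infty]$ with $c^*\le\psi(\bar\delta)$ for both potentials. If a speed constraint $|v_i|\le\tilde v$ is imposed, also require $c^*\le\tilde v^2/2$. As in [1], a cluster with energy below $c^*$ satisfies all these constraints.

Choose a size limit $n^*\in[1,\infty]$, finite if $\eta>0$, and put
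$$\lambda=2+\eta n^*\qquad(\lambda=2\text{ if }\eta=0).$$
Let $\omega>0$ be the least distance between the zones of two opposite walls, with $\omega=\infty$ if there is no such pair.

A cluster is *diverted* if any of the following occurs:

- its energy reaches $c^*$;
- it has more than $n^*$ members;
- its members have visited the zones of two opposite walls.

Its aircraft then leave the link at once. If $c^*=n^*=\omega=\infty$, no cluster is ever diverted.

An *operation* is any choice of admissions, entry velocities, exits and solutions of (1) that obeys this rule, and in which admitting request $i$ raises $H$ by at most $h_i$. These choices may depend on all requests, including future ones. Our objective is to bound the cluster of a given flight in every operation.

Fix $p\ge1$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $d,K,\hat v,d_{\min},f_0,f_1,\delta_0,\sigma$ and $p$. In particular, they do not depend on $\eta,n^*,c^*,\omega$ or the number of requests.

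### 3.3 Control Protocol Analysis

**Theorem 1.** *Let Assumption 1 hold. In any operation, suppose that a cluster with $n$ members takes part in no event during $(t,t+1)$. Then its energy, taken as a one-sided limit at the endpoints, satisfies*
$$\min\{1,H(t)\}\le Cn(1+\eta n)\,\bigl(H(t)-H(t+1)\bigr).$$

*Proof.* We may assume that the cluster has not been diverted, since otherwise $H=0$. Take $t=0$, and put
$$D=H(0)-H(1),\qquad V=(nD/K)^{1/2}.$$
By (2) and Cauchy–Schwarz, the members fly a total distance of at most $V$. If $V$ exceeds a small constant $V_0$, the claim is immediate. Assume therefore that $V\le V_0$.

Call a contact *active* if its depth is positive at some time in $(0,1)$. Let $I=[1/3,2/3]$. We first show that each active contact satisfies
$$\int_I g(\delta_\gamma)\,dt\le CV.\tag{3}$$

Let $\gamma$ be a pair. At time $1/2$, its two aircraft differ by at least $d_{\min}/\sqrt d$ in some coordinate $k$. For small $V_0$, this difference stays above half that value. The $k$th coordinates of all the members' paths cover a set of measure at most $V$. Hence some hyperplane normal to $e_k$ separates the pair and is touched by no member.

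At most one wall normal to $e_k$ acts on the cluster. After a reflection, we may assume that the upper one does not. Let $\mu$ be the sum of $v_i^{(k)}$ over the members above the hyperplane. Their mutual forces cancel, and every other contact force on them has a nonnegative $k$th component. Therefore
$$\dot\mu+K\mu\ge c\,g(\delta_\gamma).$$
For a wall contact the same inequality holds, with $\mu$ the total velocity of the cluster along the inward normal.

Choose $t_1\in(0,1/3)$ and $t_2\in(2/3,1)$ at which $\sum_i|v_i|\le3V$. Integrating from $t_1$ to $t_2$ proves (3).

For small $V_0$, (3) gives a time at which $g(\delta_\gamma)\le CV<1$. At that time $\delta_\gamma\le C\eta V$. Let $\ell_\gamma\le V$ be the distance flown by the one or two aircraft of $\gamma$. Throughout the interval,
$$\delta_\gamma\le\ell_\gamma+C\eta V\le\delta_0 .$$
Since $\psi(\delta)\le f_1\delta g(\delta)$ on $(0,\delta_0]$, a second use of (3) gives
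$$\int_I\psi_\gamma(\delta_\gamma)\,dt\le CV(\ell_\gamma+\eta V).$$

The aircraft are $d_{\min}$-separated and move by at most $V_0$, so each belongs to at most $C$ active contacts. Summing over these contacts and adding the kinetic energy, we obtain
$$H(1)\le3\int_IH\,dt\le C(1+\eta n)V^2 .$$
The theorem follows from $H(0)=H(1)+D$. ∎

We now convert dissipation into a bound on distance. Set
$$\theta=170(d+1)+15p,\qquad \kappa=\max\{1,\theta/\sigma\},\qquad m_i=1+h_i/\kappa .$$
The *weight* of a set $U$ of requests is $m(U)=\sum_{i\in U}m_i$. Define
$$\varphi(u)=u+2\sqrt u,\qquad \Phi(G)=\varphi(H(G)/\kappa).$$
The function $\varphi$ is concave and subadditive, with $\varphi'\ge1$. At the entry of $i$, its cluster has $\Phi\le2m_i$.

The *extent* $Z(G)$ of a cluster with $n$ members is defined as follows. It equals $m_i$ at the entry of $i$, adds at merges, and is unchanged at exits. Between events it grows by
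$$dZ=-n\,d\Phi .$$
In particular, $n\le Z$ and $H\le\kappa Z$.

**Proposition 1.** *Under Assumption 1, there is a number $L=C\lambda\ge1$ such that every cluster in every operation has the following properties.*

*(i) Its web has length at most $LZ-1$.*

*(ii) If all its members entered at least $s\ge C\lambda Z^2$ time units ago, then $H\le\kappa\exp(-cs/(\lambda Z))$.*

*Proof.* Let $u=H/\kappa$ fall from $u_0>0$ to $u_1$ over a unit interval without events. Theorem 1 gives
$$n(u_0-u_1)\ge c\min\{1,u_0\}/\lambda.\tag{4}$$

(i) By (4) and concavity, the distance flown in this interval is at most
$$C\sqrt{n(u_0-u_1)}\le C\sqrt\lambda\,n(u_0-u_1)(1+u_0^{-1/2})\le C\sqrt\lambda\,n\bigl(\varphi(u_0)-\varphi(u_1)\bigr).$$
This is $C\sqrt\lambda$ times the increase of $Z$. If $u_0=0$, nothing moves.

On a shorter interval without events, the distance is at most $C+Cn(u_0-u_1)$. The history of the cluster contains at most $3n$ events, so we need at most $3n$ shorter intervals. Adding the $n-1$ merge segments proves (i).

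(ii) During the last $s$ time units, the members form a union of clusters and undergo at most $2n$ events. Their total normalized energy $u$ is nonincreasing and at most $Z$. Summing (4) over these clusters shows that $u$ falls by at least $c\min\{1,u\}/(\lambda Z)$ in each unit interval without events. After $C\lambda Z^2$ such intervals we have $u\le1$. From then on, $u$ decreases geometrically at the stated rate. ∎

**Remark 1.** Proposition 1 does not by itself stop a cascade. It allows $n$ aircraft to fly a distance of order $n$ per unit of energy spent. They recruit further aircraft along the way, and the recruits bring more energy. The next subsection controls this feedback.

### 3.4 Cascade Analysis

Give an edge of length $r$ the *cost* $\log(2+r)$. For a finite set $U$ of requests, let $\operatorname{cost}(U)$ be the least cost of a spanning tree on its entry points.

A *network* $\Gamma$ is a finite union of compact rectifiable curves, possibly single points. Its total length is $|\Gamma|$. We use the following fact.

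**Tour bound.** *Any $k$ points on a network, with repetitions allowed, can be joined by straight edges into one path per occupied component, at total cost at most*
$$k\log(2+2|\Gamma|/k).\tag{5}$$

Indeed, each component is covered by a closed walk of at most twice its length. Join the points in their order along these walks, pad the list of edge lengths with zeros to $k$ terms, and apply Jensen's inequality.

**Theorem 2.** *Let Assumption 1 hold. At every stage of every operation, each cluster $G$ has a nonempty subset $W$ such that, with $m=m(W)$,*
$$\log Z(G)\le15m,\qquad H(G)\le3\kappa m,\qquad \operatorname{cost}(W)\le(C+10\log\lambda)|W|+154m .$$

*Proof.* We consider only the history of $G$. Give each cluster an ordered list of its members, and call the first member its *leader*. At a merge, the cluster of larger extent *absorbs* the other and its list is placed first. Ties are broken arbitrarily. Let $\prec$ be the order of the list of $G$, let $o$ be its leader, and put $R_o=Z(G)$.

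For each member $j\ne o$ we use the following notation.

- $G_j$ is the cluster led by $j$ when it is absorbed, $t_j$ is the time of absorption, and $R_j=Z(G_j)$.
- $\pi(j)$ is the leader of the absorbing cluster.
- $\chi(j)$ is the member of the absorbing cluster that causes the merge, and $y_j$ is its position at that time.
- $\Gamma_j$ is the web of $G_j$ together with the merge segment. It is connected, contains $x_j$ and $y_j$, and has length at most $LR_j$.
- $a_j=t_j-\tau(y_j)$ is the *age* of the merge.

The successive leaders of the cluster containing $i$ are $i,\pi(i),\pi^2(i),\dots,o$.

Call $j$ *young* if $a_j\le\beta\lambda^2R_j^2$, and *old* otherwise. The constant $\beta\ge1$ will be fixed in Step 4. For large $\beta$, every old $j$ satisfies
$$t_j-\tau(y)\ge a_j-\Lambda LR_j\ge a_j/2\qquad(y\in\Gamma_j).\tag{6}$$
In particular, all members of $G_j$ entered at least $a_j/2$ time units before $t_j$. Since $\lambda R_j\le\sqrt{a_j}$, Proposition 1(ii) gives
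$$\Phi(G_j)\le3e^{-c\sqrt{a_j}}\qquad(j\text{ old}),\tag{7}$$
with $c$ independent of $\beta$.

**Step 1: construction of $W$.** For a set $W$ containing $o$, write
$$\partial W=\{j\in G\setminus W:\pi(j)\in W\}.$$
A point is *anchored before $j$* in a network if the network connects it to $x_w$ for some $w\in W$ with $w\prec j$.

Start with $W=\{o\}$, and apply the following rules as long as either is available.

*Rule A.* Add a young element of $\partial W$ to $W$.

*Rule B.* Suppose that $J\subseteq\partial W$ is nonempty, and put $S=\sum_{j\in J}R_j$. Suppose also that some network of length at most $2LS$ anchors $x_j$ before $j$ for every $j\in J$. Order the extents as $R_{(1)}\ge R_{(2)}\ge\cdots$, and choose $k$ with
$$S/k\le4R_{(k)}^2 .$$
Add the $k$ elements of largest extent to $W$.

Such a $k$ exists. Otherwise,
$$S<\tfrac12\sum_{k\le|J|}\sqrt{S/k}\le\sqrt{S|J|}\le S .$$

Whenever Rule B is used, apply (5) to the $k$ new entry points and their $k$ anchors, and record the resulting edges. They connect each new element to a $\prec$-earlier element of $W$. Their cost is at most
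$$2k\log(2+8LR_{(k)}^2)\le\sum_{j\text{ added}}\bigl(C+4\log(\lambda R_j)\bigr).\tag{8}$$

The process terminates. The final set $W$ is closed under $\pi$, and every element of $\partial W$ is old. Moreover, for $J\subseteq\partial W$,
$$2L\sum_{j\in J}R_j\le|\Gamma|\quad\text{whenever $\Gamma$ anchors $x_j$ before $j$ for all $j\in J$.}\tag{9}$$

Call a cluster *central* if its leader is in $W$. For $w\in W$, let $\Delta_w$ be the total decrease of $\Phi$ between events in the clusters led by $w$. Put $\Delta=\sum_{w\in W}\Delta_w$.

**Step 2: growth of central clusters.** For a central cluster $G'$, define
$$Z^*(G')=Z(G')-\sum_{j\in G'\cap\partial W}R_j .$$
The web of $G'$ connects each of these $x_j$ to the entry point of the leader. Thus (9) and Proposition 1(i) give $Z^*\ge Z/2$. In particular, $n\le2Z^*$.

Follow the clusters led by a fixed $w\in W$. The quantity $Z^*$ starts at $m_w$ and evolves as follows.

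- Between events, $dZ^*=-n\,d\Phi\le-2Z^*d\Phi$.
- Exits, and absorptions of $G_j$ with $j\in\partial W$, leave $Z^*$ unchanged.
- Absorbing $G_j$ with $j\in W$ increases $Z^*$ by at most $R_j\le Z\le2Z^*$. Hence $Z^*$ at most triples.

There are $|W|-1$ absorptions of the last kind in total. Taking logarithms and summing over $w$ gives
$$\sum_{w\in W}\log R_w\le|W|\log6+\sum_{w\in W}\log m_w+2\Delta\le3m+2\Delta.\tag{10}$$

**Step 3: merges near the entrance.** The entrance recedes in the moving frame. We show that central clusters must therefore spend energy in order to keep recruiting near it.

Each member $i\notin W$ lies in $G_{\xi(i)}$ for a unique $\xi(i)\in\partial W$. Put $s_i=t_{\xi(i)}$ in that case, and $s_i=\tau(x_i)$ if $i\in W$. From time $s_i$ on, aircraft $i$ belongs to a central cluster.

Fix $\alpha\ge1$, and let
$$F=\{j\ne o:\ \pi(j)\in W,\ a_j\le\alpha\}.$$
Let $\bar F$ be the smallest set that contains $F$ and contains $\xi(\chi(j))$ whenever $j\in\bar F$ and $\chi(j)\notin W$. Put
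$$J=\bar F\cap\partial W,\qquad S=\sum_{j\in J}R_j,\qquad P=\chi(\bar F).$$

For $i\in P$, choose $j(i)\in\bar F$ with $\chi(j(i))=i$ and with $t_{j(i)}$ as late as possible. The *arc* of $i$ is its path during $[s_i,t_{j(i)}]$. Let $\ell$ be the total length of the arcs, and $T$ their total duration. Let $\Gamma^\alpha$ be the union of the arcs and the networks $\Gamma_j$, $j\in J$.

For every $j\in\bar F$, this network anchors $y_j$ before $j$. To see this, follow the arc of $i=\chi(j)$ back from $y_j$. If $i\in W$, we reach $x_i$, and $i\prec j$. Otherwise we reach $\Gamma_{\xi(i)}$, which contains $y_{\xi(i)}$. Since $\xi(i)\in\bar F$ and $\xi(i)\prec j$, induction on $\prec$ applies.

It follows that $x_j$ is anchored before $j$ for every $j\in J$. By (9), $2LS\le\ell+LS$. Therefore
$$|J|\le LS\le\ell,\qquad|\Gamma^\alpha|\le2\ell,\qquad|F|\le m+\ell.\tag{11}$$

We next bound $T$. For $i\in P$, put $b_i=s_i-\tau(q_i(s_i))$. This is zero if $i\in W$, and positive otherwise by (6). Since $\tau$ is Lipschitz,
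$$T\le\sum_{i\in P}\bigl(a_{j(i)}-b_i\bigr)+\Lambda\ell .$$

The indices $j(i)$ are distinct. Those in $F$ contribute at most $\alpha|F|$ to the sum of ages. Each remaining index $j$ equals $\xi(i')$ for some $i'\in P$, and then
$$a_j\le b_{i'}+\Lambda LR_j .$$
Distinct indices $j$ give distinct aircraft $i'$, so these terms $b_{i'}$ cancel against terms already subtracted. With (11), we obtain
$$T\le\alpha|F|+\Lambda LS+\Lambda\ell\le C\alpha(m+\ell).$$

The arcs belong to distinct aircraft and are flown in central clusters. By (2), $\varphi'\ge1$ and Cauchy–Schwarz,
$$\ell^2\le T\kappa\Delta/K\le C\alpha(m+\ell)\Delta .$$
Considering the cases $\ell\le m$ and $\ell>m$ separately gives
$$\ell\le m+C\alpha\Delta,\tag{12}$$
with $C$ independent of $\beta$.

**Step 4: the energy budget.** By (11) and (12), at most $m+C\alpha\Delta$ elements of $\partial W$ have age at most $\alpha$. All elements of $\partial W$ are old, so their ages exceed $\beta$. Hence (7) gives
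$$\sum_{j\in\partial W}\Phi(G_j)\le\sum_{k\ge0}3e^{-c\sqrt{2^k\beta}}\bigl(m+C2^{k+1}\beta\Delta\bigr)\le m+\frac\Delta2 ,$$
once $\beta$ is fixed large enough.

Consider the sum of $\Phi$ over central clusters. It increases by at most $2m_w$ when $w\in W$ enters, and by at most $\Phi(G_j)$ when $j\in\partial W$ is absorbed. No other event increases it. Thus
$$\Phi(G)+\Delta\le2m+m+\Delta/2 .$$
It follows that $\Delta\le6m$ and $H(G)\le\kappa\Phi(G)\le3\kappa m$. By (10),
$$\log Z(G)\le\sum_{w\in W}\log R_w\le15m.\tag{13}$$

**Step 5: the cost of $W$.** It remains to connect the elements added by Rule A. Put such an element $j$ in class $k$, where $k\ge0$ is the least integer with $a_j\le2^k$. Since $j$ is young, $2^k\le2\beta\lambda^2R_j^2$.

Suppose that class $k$ has $\nu\ge1$ elements. Step 3, with $\alpha=2^k$, gives a network of length at most $C2^km$ that anchors each corresponding $y_j$ before $j$. By (5), these points and their anchors can be joined at cost at most
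$$2\nu\log\Bigl(2+\frac{C2^km}{\nu}\Bigr)\le2\nu\log(C4^k)+2\nu\log\Bigl(1+\frac{m}{2^k\nu}\Bigr)\le2\nu\log(C4^k)+2^{1-k}m .$$

Now replace each $y_j$ by $x_j$. Each such point has at most two edges, so this adds at most $2\log(1+LR_j)$ to the cost. Summed over all classes, the resulting edges cost at most
$$4m+\sum_{j\text{ added by Rule A}}\bigl(C+10\log(\lambda R_j)\bigr).$$

Together with the edges recorded in Step 1, they connect every element of $W\setminus\{o\}$ to a $\prec$-earlier element. The graph on $W$ is therefore connected. By (8) and (13), its cost is at most $(C+10\log\lambda)|W|+154m$. ∎

### 3.5 Entry Condition Design

The witness of Theorem 2 is described by the requests alone. We can therefore count possible witnesses without following the dynamics. The resulting entry condition is a bound on density.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and suppose that*
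$$\rho\le\rho_0:=c\,\lambda^{-22(d+1)} .$$
*Each request $i$ has a random variable $Q_i\ge e$, determined by the requests and their energy bounds, such that $\mathbb E\,Q_i^p\le C$. The following hold simultaneously for all operations of Section 3.2.*

*(i) At all times, the cluster of $i$ has at most $Q_i$ members, and its web has length at most $C\lambda Q_i$.*

*(ii) At all times, its energy is at most $C\log Q_i$.*

*(iii) For $s\ge C\lambda Q_i^2$, its energy at time $\tau(x_i)+s$ is at most $C\exp(-cs/(\lambda Q_i))$.*

*(iv) Outside an event of probability at most $\rho/\rho_0$, no other aircraft is within distance $1$ of $x_i$ at time $\tau(x_i)$, and $i$ never takes part in a merge.*

*(v) Flight $i$ is not diverted, outside an event of probability at most*
$$C\bigl(e^{-c\,c^*}+(n^*)^{-p}+(\lambda/\omega)^p\bigr).$$

*Proof.* Put $B=C+11\log\lambda$, with $C$ large. Call a set $U$ of requests *tight* if
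$$\operatorname{cost}(U)\le B|U|+170\,m(U).$$

Let $W$ be the witness of a cluster, and let $z$ be a request whose entry point is within distance $1$ of the web. Then $x_z$ is within distance $Le^{15m(W)}$ of the entry points of $W$. One more edge, of cost at most $\log(3L)+15m(W)$, shows that
$$W\cup\{z\}\text{ is tight.}\tag{14}$$

The singleton $\{i\}$ is tight, so we may define
$$Q_i=\max\{e^{15m(U)}:\ U\text{ tight},\ i\in U\}.$$
By Theorem 2 and (14), the cluster of $i$ always satisfies $Z\le Q_i$ and $H\le C\log Q_i$. With Proposition 1(i), this proves (i) and (ii). The entry times of its members differ from $\tau(x_i)$ by at most $\Lambda LQ_i$. Hence Proposition 1(ii) gives (iii).

To bound the moment, let $X_k$ be the sum of $e^{15p\,m(U)}$ over tight sets $U$ consisting of $i$ and $k$ other requests. By tightness and the definition of $\theta$, each term satisfies
$$e^{15p\,m(U)}\le e^{(d+1)B(k+1)}\,e^{\theta m(U)}\sum_{\mathcal T}\ \prod_{\{j,l\}\in\mathcal T}(2+|x_j-x_l|)^{-d-1},$$
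where $\mathcal T$ ranges over the spanning trees of $U$. By the choice of $\kappa$, averaging $e^{\theta m(U)}$ over the energy bounds gives at most $(2e^\theta)^{k+1}$.

Write the sum over $U$ as $1/k!$ times a sum over ordered tuples. There are $(k+1)^{k-1}\le C^kk!$ labelled trees. For each tree, sum out the vertices other than $i$, one leaf at a time. Each leaf contributes at most $C\rho$:

- In case (P), the expected sum over ordered tuples of distinct points equals the integral against the product of the intensity measures [17]. Each leaf gives at most $\rho\int_{\mathbb R^d}(2+|x|)^{-d-1}dx$.
- In case (T), separation gives $\sum_{l\ne j}(2+|x_j-x_l|)^{-d-1}\le C\rho^{(d+1)/d}\le C\rho$.

For $k\ge1$, and a small enough constant in $\rho_0$, we conclude that
$$\mathbb E X_k\le\bigl(C\lambda^{22(d+1)}\rho\bigr)^k\le\Bigl(\frac{\rho}{2\rho_0}\Bigr)^k.\tag{15}$$
Also $\mathbb EX_0\le2e^\theta$. Thus $\mathbb EQ_i^p\le\sum_{k\ge0}\mathbb EX_k\le C$.

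Suppose that the conclusion of (iv) fails. If another aircraft is near $x_i$ at the entry time, apply (14) to its cluster with $z=i$. If the cluster of $i$ has a second member, apply (14) with $z=i$ when $W\ne\{i\}$, and with $z$ the second member otherwise. In each case, $i$ lies in a tight set with at least two elements. By (15), this event has probability at most $\rho/\rho_0$.

Finally, by (i) and (ii), diversion requires $C\log Q_i\ge c^*$, or $Q_i>n^*$, or $C\lambda Q_i\ge\omega$. Markov's inequality proves (v). ∎

For a fixed smooth edge, the size limit can be made unlikely to act on any flight. The price is a logarithmic loss in density.

**Proposition 2.** *In Theorem 3, let $\eta>0$, and let $n^*\ge\eta^{-2}$ be an integer. If $N$ is the expected number of requests, the probability that some cluster ever has more than $n^*$ members is at most $2^{1-n^*}N$.*

*Proof.* The first such cluster $G$ has $n\le2n^*\le2\lambda^2$ members. Put $m=m(G)$. The total decrease of $\Phi$ in its history is at most $2m$, so $Z\le3nm$. By (5),
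$$\operatorname{cost}(G)\le n\log(8Lm)\le n\log(8Ln)+m\le n(C+3\log\lambda)+m .$$
Thus $G$ itself is tight. Sum (15) over $k\ge n^*$ and over all requests. ∎

For large $N$, take $n^*=\lceil2\log_2N\rceil$. A density of order $(\log N)^{-22(d+1)}$ then avoids every size diversion with probability at least $1-2/N$.

**Remark 2.** A row of aircraft pressed between opposite walls can be an equilibrium with positive energy, so Theorem 1 needs a restriction of this kind. We do not know whether the size limit is needed when $\eta>0$.

## 4 Illustrative Designs

**A design without diversions.** Take
$$\psi(\delta)=-\log(1-\delta/\bar\delta),\qquad0\le\delta<\bar\delta,$$
in an airspace with no facing walls and no imposed speed limit. Then $\eta=0$, and we may set $c^*=n^*=\omega=\infty$. The minimum separation is never violated, and no aircraft is diverted. Below a fixed positive density, Theorem 3 bounds the $p$th moments of each flight's final cluster size and total deviation. These bounds hold for every fleet size, entrance area and duration.

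**A smooth design for a corridor.** Take
$$\psi(\delta)=\eta\log\cosh(\delta/\eta),\qquad\delta\ge0,$$
a rescaled form of the potential simulated in [1]. It satisfies Assumption 1 with $f_0=\tanh1$ and $f_1=1$. Adding a steep increasing term beyond $\delta_0$ allows a larger $c^*$ without changing any constant.

Choose $n^*=1/\eta$, so that $\lambda=3$. The admissible density is then independent of the edge width and the corridor width. The probability of diversion per flight is at most
$$C(e^{-c\,c^*}+\eta^p+\omega^{-p}).$$

Both designs fall under the following statement.

**Proposition 3.** *Let Assumption 1 hold, with $\lambda\le3$, $p>4$ and $\rho\le\rho_0$. For any finite period, let Poisson requests arrive at rate $\rho\hat v$ per unit area on an entrance region of area $A$ outside the wall zones. Let their velocity errors be independent and identically distributed Gaussian vectors, independent of the arrivals. Refuse a request exactly when another aircraft is within distance $1$. Then every measurable operation with this entry rule has the following properties.*

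*(i) The expected admitted flow is at least $(1-\rho/\rho_0)\rho\hat vA$.*

*(ii) The expected energy of a flight's cluster, $s$ time units after its request, is at most $C(1+s)^{-(p-1)/3}$. A refused flight is counted as having energy zero.*

*(iii) The total Hamiltonian satisfies $\sup_t\mathbb E H(t)\le C\rho\hat vA$.*

*Proof.* Take $h_i$ to be the kinetic energy of the entry error. It satisfies Assumption 2 for small $\sigma$. Part (i) follows from Theorem 3(iv).

For bounded $s$, part (ii) follows from Theorem 3(ii). For large $s$, Theorem 3(iii) bounds the energy by $Ce^{-cs^{2/3}}$ on the event $Q_i\le s^{1/3}$. The complementary event contributes at most
$$C\,\mathbb E\bigl[Q_i;\ Q_i>s^{1/3}\bigr]\le Cs^{-(p-1)/3}.$$

The total energy is at most the sum, over all flights, of the energies of their clusters. Integrating the bound in (ii) against the arrival intensity proves (iii). ∎

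Aircraft flying at the reference velocity with unit separation occupy disjoint balls. A flow proportional to the area is therefore the best possible order for a wide link.

## 5 Conclusion

For firm-edged barrier potentials without facing walls, we have proved that the domino effect stays local for all time at a small positive density, uniformly in the fleet size. A limit on entry density can then replace an energy budget for the whole link. Smooth potentials, bounded potentials and walled corridors are covered when clusters that exceed the stated limits are diverted, with a bound on the risk per flight.

The constants are not optimized, and the proof gives a density far below practical interest. Two questions remain open: whether a fixed smooth edge admits such a density without a size limit, and how large the true critical density is.

## References

[1] J. Zhou, D. Sun, I. Hwang, and D. Sun. Control protocol design and analysis for unmanned aircraft system traffic management. arXiv:2011.05274, 2020.

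[2] R. Olfati-Saber. Flocking for multi-agent dynamic systems: Algorithms and theory. *IEEE Transactions on Automatic Control*, 51(3):401–420, 2006.

[3] J. Krozel, M. Peters, K. Bilimoria, C. Lee, and J. Mitchell. System performance characteristics of centralized and decentralized air traffic separation strategies. *Air Traffic Control Quarterly*, 9(4), 2001.

[4] V. Bulusu, R. Sengupta, E. Mueller, and M. Xue. A throughput-based capacity metric for low-altitude airspace. In *AIAA Aviation Forum*, 2018.

[5] Z.-H. Mao, E. Feron, and K. Bilimoria. Stability and performance of intersecting aircraft flows under decentralized conflict avoidance rules. *IEEE Transactions on Intelligent Transportation Systems*, 2(2):101–109, 2001.

[6] T. Hand, Z.-H. Mao, and E. Feron. Stability of spatially distributed, intersecting aircraft flows under sequential conflict resolution schemes. arXiv:1010.0448, 2010.

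[7] I. Karafyllis, D. Theodosis, and M. Papageorgiou. Two-dimensional cruise control of autonomous vehicles on lane-free roads. arXiv:2103.12205, 2021.

[8] Ya. G. Sinai. Construction of cluster dynamics for dynamical systems of statistical mechanics. *Vestnik Moskovskogo Universiteta, Seriya I*, 29, 1974.

[9] V. A. Malyshev. Dynamical clusters of infinite particle dynamics. arXiv:1112.3796, 2011.

[10] R. I. A. Patterson, S. Simonella, and W. Wagner. Kinetic theory of cluster dynamics. arXiv:1601.05838, 2016.

[11] Y. Nishikawa, A. Ikeda, and L. Berthier. Relaxation dynamics of non-Brownian spheres below jamming. arXiv:2007.09418, 2020.

[12] R. C. Dennis and E. I. Corwin. Dionysian hard sphere packings are mechanically stable at vanishingly low densities. *Physical Review Letters*, 128:018002, 2022.

[13] K. Kurdyka. On gradients of functions definable in o-minimal structures. *Annales de l'Institut Fourier*, 48(3):769–783, 1998.

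[14] A. L. Toom. Stable and attractive trajectories in multicomponent systems. In *Multicomponent Random Systems*. Dekker, 1980.

[15] R. A. Moser and G. Tardos. A constructive proof of the general Lovász local lemma. *Journal of the ACM*, 57(2), 2010.

[16] J. T. Cox, A. Gandolfi, P. S. Griffin, and H. Kesten. Greedy lattice animals I: Upper bounds. *Annals of Applied Probability*, 3(4):1151–1169, 1993.

[17] G. Last and M. Penrose. *Lectures on the Poisson Process*, Chapter 4. Cambridge University Press, 2017.
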